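# The Optimal Training Budget of UQ-Guided Hyperparameter Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperparameter optimization (HPO) for iterative learners trains $n$ candidates over $r$ rounds and tries to return the best one. Liu, Zhang, Guan and Shen proved a guarantee for a scheme guided by uncertainty quantification (UQ). Its budget is $rn$ times the number of epochs needed to separate the candidates. This paper determines the optimal budget in their model, where estimation errors are Gaussian with decaying variance and no joint law is specified. A new *staggered UQ-guided scheme* pays the sum of the candidates' individual separation times, multiplied at moderate confidence by

$$\frac{n^{1/r}}{\min\{r,\ (\log n)/r\}}.$$

Methods with a fixed elimination schedule must pay a multiplier of order $rn^{1/r}$. For power-law uncertainty, a lower bound for all randomized methods matches the new budget up to constants, at every failure probability $\delta\le\min\{10^{-3},1/r\}$.

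## 1 Introduction

Early stopping saves HPO budget by discarding candidates before they converge. Its danger is that an uncertain early estimate can hide the best candidate.

Liu et al. [15] address this danger by letting quantified uncertainty decide how many candidates survive each round. In their analysis, the estimate of a candidate's converged loss after $t$ epochs has a Gaussian error with standard deviation $f(t)$. Let $\Delta_i$ be the gap between candidate $i$ and the best candidate, and let $T$ satisfy

$$\prod_{i\ge2}\Big(1-\big(2f(T)/\Delta_i\big)^4\Big)>1-c, \tag{1.1}$$

with all factors positive. Their Theorem 1 says that $r$ rounds, each with budget above $nT$, return the best candidate with probability above $(1-rc)(1-c)$.

This guarantee charges every candidate for the hardest comparison, and it gets worse as rounds are added. It also comes with no lower bound. As [15, Appendix B] points out, comparing upper bounds does not establish an advantage over UQ-oblivious methods.

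This paper gives the optimal trade-off among budget, rounds and confidence. Theorem 1 replaces $rnT$ by a sum of individual separation times, with a multiplier that falls to a constant at $r=\log n$. It needs no independence across epochs or candidates. The same scheme also succeeds under (1.1) with total budget $2nT$ and error $O((rc)^2)$.

Theorem 2 shows that fixed elimination schedules lose a factor of order $\min\{r^2,\log n\}$ at moderate confidence. Theorem 3 shows that the new multiplier cannot be improved. The gain comes from discarding by uncertainty and from giving each candidate its own randomly shifted checkpoints.

## 2 Background and Related Work

**Early Stop Mechanisms.** Successive Rejects [3] and Successive Halving [11] fix the number of survivors in advance. Jamieson and Talwalkar [9] analyze halving for general converging sequences, and Hyperband [14] builds on their analysis. These guarantees use at least logarithmically many rounds and carry a factor $\log n$. Hennig et al. [8] obtain savings from informative priors, which are not used here.

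**Best-Arm Identification.** With independent samples and unrestricted adaptivity, the fixed-confidence complexity is now known up to constants [2, 17]. Fixed-confidence guarantees transfer to a fixed budget with a logarithmic loss [4]. A factor $\log n$ in the error exponent is unavoidable for untuned fixed-budget methods [5]. The present scheme avoids it by taking the uncertainty and the target confidence as inputs, much as UCB-E [3] takes a tuning parameter.

**Limited Rounds.** Agarwal et al. [1] study few rounds with a known gap, and Jin et al. [10] give instance-dependent round counts. The closest result is that of Karpov and Zhang [12]. For independent samples, their $r$-round method needs a budget of order $rn^{1/r}\sum_i\Delta_i^{-2}\ln(nr/\delta)$, without knowing $\delta$.

**Techniques.** Randomly shifting a geometric sequence is a standard device in online bidding [6]. With ratio $q$ it gives expected overhead $q/\ln q$; see [13, Lemma 14]. The work here is to obtain such a saving with a hard budget, a hard round limit, an unknown best loss and dependent errors. Comparison against a reference candidate follows [11]. Counting misleading candidates by Markov's inequality follows median elimination [7]. The nested hard instances are in the style of Tao, Zhang and Zhou [16].

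## 3 Staggered UQ-Guided Hyperparameter Optimization

This section sets out the model, defines the cost of an instance, describes the scheme and states its guarantees. Throughout, $\log$ has base 2.

### 3.1 Uncertainty Model

There are $n\ge2$ candidates with converged losses $\nu_1<\nu_2\le\dots\le\nu_n$. The method does not know this ordering. Put $\Delta_i=\nu_i-\nu_1$. Training candidate $i$ for $t$ epochs reveals $\ell_{i,1},\dots,\ell_{i,t}$, where

$$\ell_{i,t}=\nu_i+X_{i,t},\qquad X_{i,t}\sim\mathcal N(0,f(t)^2).$$

The known function $f$ is a decreasing bijection of $(0,\infty)$. An *instance* consists of the $\nu_i$ and any joint law with these marginals. The upper bounds use only

$$\Pr\{|X_{i,t}|\ge xf(t)\}\le 2e^{-x^2/2}\qquad(x\ge0). \tag{3.1}$$

They therefore also cover sub-Gaussian bandits, with $f(t)=t^{-1/2}$.

**Definition 1** ($r$-round method). *In each of at most $r$ rounds, the method assigns additional epochs to candidates, using earlier observations and private random coins. It then returns one candidate. It has budget $B$ if it uses at most $B$ epochs whatever it observes.*

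The sharpest form of the upper bound uses the following decay condition.

**Assumption 1.** *For a known $p\ge2$, the function $t^{1/p}f(t)$ is nonincreasing.*

Every power law $f(t)=\sigma t^{-\alpha}$ with $\alpha>0$ satisfies it with $p=\max\{2,1/\alpha\}$.

### 3.2 Quantifying the Cost of an Instance

The gap of candidate $i$ equals $z$ standard deviations after $f^{-1}(\Delta_i/z)$ epochs. The *total separation time* is

$$H(z)=\sum_{i=2}^n f^{-1}(\Delta_i/z).$$

For $1\le r\le\log n$ and $0<\delta\le1/e$, put

$$L=\ln\frac1\delta,\qquad \lambda=\frac{\log n}{r},\qquad \kappa=\min\{r,\lambda\},\qquad \theta=\min\Big\{1,\frac{\log L}{\log n}\Big\}.$$

The *round multiplier* is

$$\Gamma=\frac{n^{1/r}}{\kappa^{1-\theta}}. \tag{3.2}$$

Call the confidence *moderate* if $n\ge4$ and $L\le n^{1/\log\log n}$. Then $\kappa^\theta\le2$, so $\Gamma$ is within a factor 2 of $n^{1/r}/\kappa$. At $r=\lfloor\log n\rfloor$ we have $\Gamma\le4$, so larger $r$ need not be considered.

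### 3.3 Staggered UQ-Guided Scheme

This subsection explains the design. Appendix A specifies the scheme completely.

#### 3.3.1 Staggered Checkpoints

Suppose all candidates share checkpoints spaced by a factor $q$. A candidate that narrowly survives one checkpoint is then trained $q$ times longer than necessary. This can happen to almost all survivors together.

The scheme instead spreads the checkpoints of round $j$ at random over $g_j$ dyadic levels. This reduces the expected overshoot by a factor of order $g_j$, so the next round can advance $g_j$ times farther at the same expected cost. The spread grows by one level per round until it reaches about $\lambda$. This is the source of $\kappa=\min\{r,\lambda\}$.

#### 3.3.2 Discarding Mechanism

The lowest of $n$ uncertain estimates is an unreliable reference. The scheme therefore makes a small random fraction of the candidates *scouts* and trains them longer. A candidate is discarded when it trails a scout by a fixed multiple of the uncertainty.

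This works while many candidates are nearly optimal, because some scout is then nearly optimal too. When few are, two rounds suffice to put the best candidate on a short list. Closing rounds with common checkpoints finish the selection.

### 3.4 Theoretical Analysis

The proofs are in Appendix C.

**Theorem 1.** *Let Assumption 1 hold, and let $1\le r\le\log n$, $0<\delta\le1/e$ and $B\ge2n$. The staggered scheme is an $r$-round method with budget $B$. There is a constant $C$, depending only on $p$, such that the following hold on every instance.*

*(a) The scheme returns the best candidate with probability at least $1-\delta$ whenever*

$$B\ \ge\ C\,\Gamma\,H\big(C\sqrt{\ln(r/\delta)}\big).$$

*(b) Whether or not this condition holds, its error probability is at most*

$$16r^2\sum_{i\ge2}\exp\Big(-\frac{\Delta_i^2}{8f(\lfloor B/2n\rfloor)^2}\Big).$$

*Without Assumption 1, (b) is unchanged, and (a) holds with an absolute constant $C$ and with $\ln(n/\delta)$ in place of $\ln(r/\delta)$.*

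For comparison, a *fixed-schedule method* chooses counts $n=k_0\ge\dots\ge k_r=1$ and epochs $t_1\le\dots\le t_r$ in advance. Round $j$ trains the survivors to epoch $t_j$ and keeps the $k_j$ lowest estimates. Successive Halving, the UQ-oblivious baseline of [15], has this form.

**Theorem 2.** *Let $1\le r\le\log n$, $\delta\le10^{-3}$ and $W>0$. A fixed-schedule method with error at most $\delta$ on all instances with $H(\sqrt L)\le W$ uses at least $\frac14rn^{1/r}W$ epochs.*

The next bound applies to every method and every $f$.

**Theorem 3.** *Let $1\le r\le\log n$, $\delta\le10^{-3}$ and $W>0$. Every $r$-round method with budget*

$$B\le\max\{n/4,\ 2^{-24}\,\Gamma W\}$$

*has error greater than $\delta$ on some instance with $H(\sqrt L)\le W$.*

**Corollary 4.** *Let $f(t)=\sigma t^{-\alpha}$, $1\le r\le\log n$ and $\delta\le\min\{10^{-3},1/r\}$. The least budget with which an $r$-round method has error at most $\delta$ on all instances with $\sum_{i\ge2}(\sigma/\Delta_i)^{1/\alpha}\le h$ is*

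$$\Theta\Big(n+\frac{n^{1/r}}{\kappa^{1-\theta}}\;h\,L^{1/(2\alpha)}\Big),$$

*with constants depending only on $\alpha$.*

**Example 5.** Take $f(t)=t^{-1/2}$ and $h\ge n$, at a moderate confidence in the range of Corollary 4. Table 1 lists worst-case budgets over instances with $\sum_i\Delta_i^{-2}\le h$. At $r=\sqrt{\log n}$, the optimal multiplier is $2^r/r$, while fixed schedules need $r2^r$. The ratio is $\log n$.

Table 1: Worst-case budgets, up to constants.

| Result | Budget |
|---|---|
| Condition in [15, Theorem 1] | at least $rn\,h\,\delta^{-1/2}$ |
| Guarantee of [12], independent samples | $rn^{1/r}\,h\ln(n/\delta)$ |
| Any fixed schedule (Theorem 2) | at least $rn^{1/r}\,h\ln(1/\delta)$ |
| Staggered scheme, optimal (Theorems 1 and 3) | $(n^{1/r}/\kappa)\,h\ln(1/\delta)$ |

## 4 Conclusion

This paper determines the worst-case budget of $r$-round HPO under Gaussian errors with power-law decay. Discarding by uncertainty at staggered checkpoints attains this budget, and fixed elimination schedules do not.

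The results have limits. The function $f$ is assumed known, the constants are not optimized, and no experiments are reported. For $1/r<\delta\le10^{-3}$, the two bounds behind Corollary 4 differ by a factor of order at most $(\ln r)^{1/(2\alpha)}$. Optimality is in the worst case for a given total separation time, not for each gap profile. The lower bounds use dependent errors, so optimality for independent samples is not claimed.

## A Method Details

### A.1 Parameters

The inputs are $n,r,B,\delta,f$ and $p$. No parameter depends on the gaps.

**Confidence width.** Fix $K=K(p)\ge1$ such that $g(4g)^{p/2}\le K2^{g/2}$ for all integers $g\ge1$. Write $Q=Kr^{p/2}z^2$, where $z$ is the least number with $z\ge\sqrt p$ and

$$22\,r^2Q^2z^pe^{-z^2/2}\le\delta. \tag{A.1}$$

Then $z^2=O_p(\ln(r/\delta))$ and $Q>r$. Put $w(t)=zf(t)$.

Without Assumption 1, take $p=2$ and replace $\delta$ by $\delta/n$ in (A.1). In that case $z^2=O(\ln(n/\delta))$.

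**Growth factor.** For an integer $g\ge1$, define

$$\gamma=2^g,\qquad k_0=\min\{k\in\mathbb Z_{\ge1}:\gamma^{k-1/2}\ge Q\},\qquad u=\max\{0,r-k_0-2\},\qquad g_j=\min\{j,g\}.$$

Use the least $g$ for which

$$\gamma^r\prod_{j=1}^u g_j\ge n. \tag{A.2}$$

Set

$$M=\gamma^{k_0},\qquad \Lambda=(4rg)^{p/2},\qquad W=\frac{B}{300\gamma}.$$

These choices give

$$1+2\ln n\le4rg,\qquad g\Lambda z^2\le Q\sqrt\gamma\le M,\qquad \gamma^k<Q^2\quad(0\le k<k_0). \tag{A.3}$$

The first holds because (A.2) implies $n\le\gamma^{2r}$. The second follows from the definitions of $K$ and $k_0$. The third is clear for $k=0$, and otherwise follows from $\gamma^{k/2}\le\gamma^{k-1/2}<Q$.

**Levels.** If $u\ge1$, put $b_{u+1}=W/(\gamma M)$ and $b_j=b_{j+1}/(\gamma g_j)$ for $1\le j\le u$. By (A.2), $nb_1\le\gamma W$. The levels of round $j$ are

$$\mathcal L_j=\{b_j2^a:a=0,\dots,g_j-1\}.$$

Let $\mathcal L=\mathcal L_1\cup\dots\cup\mathcal L_u\cup\{b_{u+1}\}$. Since $\max\mathcal L_j\le b_{j+1}/2$, consecutive elements of $\mathcal L$ have ratio at least 2. Also $|\mathcal L|\le r^2$. If $u=0$, let $\mathcal L$ be empty.

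**Random choices.** If $u\ge1$, each candidate independently draws $\xi_i$ uniformly from $[0,1)$. Put

$$t_{i,j}=b_j2^{\lfloor\xi_ig_j\rfloor}\quad(j\le u),\qquad t_{i,u+1}=b_{u+1}.$$

For $j\le u$, the level $t_{i,j}$ is uniform on $\mathcal L_j$. Since $g_{j+1}\le g_j+1$,

$$t_{i,j+1}\le2\gamma g_j\,t_{i,j}. \tag{A.4}$$

Independently, each candidate becomes a scout with probability $1/\Lambda$. Let $\Lambda_i=\Lambda$ for scouts and $\Lambda_i=1$ otherwise. Then $\mathbb E\Lambda_i\le2$.

**Training and charges.** Let $T_0=\lfloor B/2n\rfloor\ge1$. To *train $i$ to $t$* means to make sure it has received at least $\max\{\lceil t\rceil,T_0\}$ epochs. Write $y_i(t)$ for its recorded estimate at exactly that epoch. The error of $y_i(t)$ satisfies (3.1) with $f(t)$.

Each such request is *charged* $t$. The number of epochs actually used is at most $nT_0\le B/2$ plus the total charge.

### A.2 Pseudo-code for the Staggered Scheme

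Initially all candidates are active. If $u=0$, start at Stage 4. An instruction to keep more candidates than are active keeps them all.

1. **Staggered rounds.** For $j=1,\dots,u$:
   - If round $j$ would raise the charge of this stage above $44\gamma W$, go to Stage 2 instead.
   - Train each active $i$ to $\Lambda_it_{i,j}$. Its *level* is $t_{i,j}$ and its *score* is $y_i(\Lambda_it_{i,j})$.
   - Discard $i$ if a scout in this round has the same level and a score lower by more than $4w(t_{i,j})$.

2. **Levelling round.** Let $S$ be the active set. Let $t$ be the largest element of $\mathcal L$ with $|S|t\le88\gamma W$; the level $b_1$ always qualifies. Put
$$t'=\min\{\max\{\gamma,\Lambda\}\,t,\ W/M\}.$$
Train $S$ to $t$ and keep the $\lfloor3\gamma W/t'\rfloor$ lowest estimates.

3. **Shortlist round.** Train the active candidates to $t'$ and keep the $3M$ lowest estimates.

4. **Closing rounds.** Start from $k=k_0-1$ if $u\ge1$, and from $k=r-1$ if $u=0$. For each $k$ down to $0$:
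   - If this round would raise the charge of this stage above $14\gamma W$, return the leader of the previous round.
   - Train the active candidates to $s=W\gamma^{-k}$ and keep the $3\gamma^k$ lowest estimates.
   - If $k<k_0$, also discard those more than $2w(s)$ above the lowest.

   Return the leader of the last round.

The first closing round is charged at most $3\gamma W$, by the shortlist size or by (A.2), so it is always run. There are at most $r$ rounds. The total charge is at most $(44+88+3+14)\gamma W\le B/2$, so the budget is always respected.

## B More Theoretical Analysis

**Comparison under condition (1.1).** Suppose (1.1) holds for an integer $T$ and $c\le1/2$. Put $x_i=\Delta_i/(2f(T))$. Then

$$\sum_{i\ge2}x_i^{-4}\le-\ln(1-c)\le2c.$$

For every integer $k\ge1$ there is a constant $C_k$ with $e^{-x^2/2}\le C_kx^{-4k}$ for all $x>0$. If $B\ge2nT$, Theorem 1(b) therefore bounds the error by $16C_kr^2(2c)^k$. In particular, the error is $O((rc)^2)$. The guarantee of [15] asks for $B>rnT$, and its error bound is at least $rc$ whenever it is nontrivial.

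**Proof of Corollary 4.** For $f(t)=\sigma t^{-\alpha}$,

$$H(z)=z^{1/\alpha}\sum_{i\ge2}(\sigma/\Delta_i)^{1/\alpha}.$$

Since $\delta\le1/r$, we have $\ln(r/\delta)\le2L$. Theorem 1(a) gives the upper bound. Theorem 3 with $W=hL^{1/(2\alpha)}$ gives the lower bound. ∎

## C Proofs

### C.1 Proof of Theorem 1

We first bound the growth factor.

**Lemma 1.** $\gamma=O_p(\Gamma)$.

*Proof.* It suffices to verify (A.2) for

$$g=\lceil\lambda-(1-\theta)\log\kappa\rceil+a,$$

where $a\ge0$ is a large enough integer depending only on $p$. If $\theta=1$, then $\gamma^r\ge n$ and we are done. Otherwise $\log L=\theta r\lambda$. The implied constants below depend on $p$ but not on $a$.

Since $1\le\kappa\le\lambda$, we have $g\ge\lambda-\log\lambda\ge\lambda/3$, and hence $\lambda/g\le1+3(\log\lambda)/\lambda$. For either choice of $z$,

$$\log Q\le\theta r\lambda+O(\log(2r\lambda)).$$

Also $k_0\le\frac32+(\log Q)/g$. Therefore

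$$
\begin{aligned}
(k_0+2)\log\kappa
&\le\tfrac72\log r+\theta r\log\kappa+3r\frac{\log^2\lambda}{\lambda}+O\Big(\frac{\log(2r\lambda)\log\lambda}{\lambda}\Big)\\
&\le\theta r\log\kappa+O(r).
\end{aligned}
$$

It follows that $u\log\kappa\ge(1-\theta)r\log\kappa-O(r)$.

For $j\le r$ we have $g_j\ge\min\{r,g\}\,j/r\ge\kappa j/(3r)$. Since $r^u/u!\le e^r$, this gives $\prod_{j\le u}g_j\ge\kappa^u(3e)^{-r}$. Consequently

$$\log\Big(\gamma^r\prod_{j\le u}g_j\Big)\ge r\lambda+ar-O(r).$$

For large $a$ this is at least $r\lambda=\log n$. ∎

Let $\mathcal T$ contain the closing times and the times $t,\Lambda t,t'$ for every $t\in\mathcal L$. This set is deterministic and has at most $4r^2$ elements. It contains every time at which the scheme can read an estimate.

**Part (b).** Suppose that, for all $t\in\mathcal T$ and $i\ge2$,

$$y_1(t)<\nu_1+\Delta_2/2,\qquad y_i(t)>\nu_i-\Delta_i/2.$$

Then every reading of candidate 1 is below every reading of any other candidate. So candidate 1 is never discarded and is returned. All readings are taken at epochs at least $T_0$. Inequality (3.1) and a union bound give (b).

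**Part (a).** By Lemma 1 and the bound on $z$, it suffices to prove success with probability $1-\delta$ when $H(14z)\le W$. Put $\tau_i=f^{-1}(\Delta_i/(14z))$, so that $\sum_{i\ge2}\tau_i\le W$.

Call a candidate $i\ge2$ *misleading at $t$* if

$$|y_i(t)-\nu_i|>\max\{w(t),\Delta_i/2\}.$$

Call $i$ *open at $t$* if $i=1$, or $\tau_i\ge t$, or $i$ is misleading at $t$. Let $N(t)$ be the number of open candidates. These notions refer to all candidates, active or not, and do not depend on the scheme's coins. If $i$ is not open at $t$, then

$$\Delta_i>14w(t)\qquad\text{and}\qquad y_i(t)\ge\nu_1+\Delta_i/2>\nu_1+7w(t). \tag{C.1}$$

When $u\ge1$, define

$$Z_i=\Lambda_i\Big(b_1+\sum_{j=1}^u t_{i,j+1}\mathbf 1\{i\text{ is open at }t_{i,j}\}\Big).$$

**Lemma 2.** *With probability at least $1-\delta$, all the following hold. The last three are omitted if $u=0$.*

- **(E1)** $|y_1(t)-\nu_1|\le w(t)$ for all $t\in\mathcal T$.
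- **(E2)** At each $t\in\mathcal T$, fewer than $W/(Q^2t)$ candidates are misleading.
- **(E3)** $|y_i(s)-\nu_i|\le w(t)$ for all $i$, all $t\in\mathcal L$ and $s\in\{\Lambda t,\max\{\gamma,\Lambda\}t\}$.
- **(E4)** If $M\le n$, then for each $j\le u$ and $t\in\mathcal L_j$, some scout $i\le M$ has $t_{i,j}=t$.
- **(E5)** $\sum_iZ_i\le44\gamma W$.

*Proof.* Event (E1) fails with probability at most $8r^2e^{-z^2/2}$.

For (E2), fix $i\ge2$ and $t$, and put $x=\max\{z,\Delta_i/(2f(t))\}$. Assumption 1 gives $f(tx^{-p})\ge xf(t)\ge\Delta_i/2$. Hence $\tau_i\ge tx^{-p}$. The function $x^pe^{-x^2/2}$ decreases for $x\ge\sqrt p$, so

$$\Pr\{i\text{ is misleading at }t\}\le2e^{-x^2/2}\le2z^pe^{-z^2/2}\,\frac{\tau_i}{t}.$$

Sum over $i$ and apply Markov's inequality. A union bound over $\mathcal T$ shows that (E2) fails with probability at most $8r^2Q^2z^pe^{-z^2/2}$.

For (E3), Assumption 1 and (A.3) give $f(s)\le f(t)/\sqrt{1+2\ln n}$. Each inequality thus fails with probability at most $2e^{-z^2/2}/n$. The total is at most $4r^2e^{-z^2/2}$.

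Without Assumption 1, use instead a union bound over candidates, with $x\ge z$ in (E2) and $f(s)\le f(t)$ in (E3). The resulting bounds are at most $n$ times those above. The modified (A.1) absorbs this factor.

For (E4), each $i\le M$ is independently a scout at the given level with probability at least $1/(g\Lambda)$. By (A.3), the failure probability is at most $r^2e^{-M/(g\Lambda)}\le r^2e^{-z^2}$.

For (E5), condition on any array of estimates satisfying (E2). For $t\in\mathcal T$ with $t\le W$,

$$N(t)\le1+\#\{i\ge2:\tau_i\ge t\}+\frac{W}{Q^2t}\le\frac{3W}{t}. \tag{C.2}$$

Let $\mathcal G$ be any set of at most $r^2$ such times, with consecutive ratios at least 2. Summing geometric series gives

$$\sum_{t\in\mathcal G}tN(t)\le2W+2\sum_{i\ge2}\tau_i+\frac{r^2W}{Q^2}\le5W. \tag{C.3}$$

Under this conditioning the $Z_i$ are independent, because each depends only on the coins of candidate $i$. By (A.4) and (C.3),

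$$\mathbb E\sum_iZ_i\le2\Big(nb_1+\sum_{j\le u}\sum_{t\in\mathcal L_j}\frac1{g_j}\cdot2\gamma g_jt\,N(t)\Big)\le22\gamma W.$$

Moreover, $0\le Z_i\le2\Lambda b_{u+1}\le W/z^2$ by (A.3). For independent variables in $[0,a]$ with total mean at most $\mu$, the Chernoff bound says that their sum exceeds $2\mu$ with probability at most $e^{-\mu/(3a)}$. So (E5) fails with conditional probability at most $e^{-z^2}$.

The five bounds sum to at most $\delta$ by (A.1). ∎

Assume (E1)–(E5). We follow candidate 1 through the four stages.

*Step 1: the staggered rounds.* At level $t$, every scout scores at least $\nu_1-w(t)$. Candidate 1, and every scout with $\Delta_i\le2w(t)$, scores at most $\nu_1+3w(t)$. None of these is discarded at that level.

Call $t\in\mathcal L$ *crowded* if $M\le n$ and $\Delta_M\le2w(t)$. The crowded levels form an initial segment of $\mathcal L$.

At a crowded level of an executed round, the scout supplied by (E4) is still active, because all its earlier levels were crowded. Every survivor at that level therefore scores at most $\nu_1+7w(t)$. By (C.1), together with (E3) for scouts,

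$$\text{a candidate that survives at a crowded level is open at that level.} \tag{C.4}$$

*Step 2: the levelling time is large enough.* Let $t^+$ be the smallest uncrowded level, or $b_{u+1}$ if every level is crowded. Let $J$ be the number of staggered rounds executed. By (E5), $J\ge1$.

We claim that $b_{J+1}\ge t^+$. This is clear if $J=u$. Suppose $J<u$ and $b_{J+1}<t^+$. Then all levels of rounds $1,\dots,J$ are crowded. By (C.4), rounds $1,\dots,J+1$ together would be charged at most $\sum_iZ_i\le44\gamma W$. Round $J+1$ would then have been executed, a contradiction.

Now take $i\in S$. If $t_{i,J}\ge t^+$, it has already been charged at least $t^+$. Otherwise $t_{i,J}$ is crowded, and (C.4) gives

$$Z_i\ge t_{i,J+1}\ge b_{J+1}\ge t^+.$$

Hence $|S|t^+\le44\gamma W+\sum_iZ_i\le88\gamma W$. The time $t$ chosen in Stage 2 is thus at least $t^+$. So either $t=b_{u+1}$ or $t$ is uncrowded.

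*Step 3: candidate 1 reaches the shortlist.* Define its *rank* at time $s$ as the number of $i$ with $y_i(s)\le y_1(s)$. By (E1), (C.1) and (C.2),

$$\text{its rank at }s\text{ is at most }3W/s\qquad(s\in\mathcal T,\ s\le W). \tag{C.5}$$

If $t=b_{u+1}$, then $t'=W/M=\gamma t$. By (C.5), candidate 1 survives Stages 2 and 3.

Suppose instead that $t$ is uncrowded. Every $i\ge M$ has $\Delta_i>2w(t)$. Unless it is misleading, it satisfies $y_i(t)\ge\nu_1+\Delta_i/2>y_1(t)$. The rank at $t$ is therefore at most

$$M+\frac{W}{Q^2t}\le\frac{3\gamma W}{t'}.$$

Here we used $t'\le W/M$ and $t'\le\gamma Q^2t$, the latter by (A.3). So candidate 1 survives Stage 2.

If $t'=W/M$, it survives Stage 3 by (C.5). Otherwise $t'=\max\{\gamma,\Lambda\}t$, and (E3) gives

$$y_i(t')>\nu_1+w(t)\ge y_1(t')\qquad(i\ge M).$$

It survives in this case too.

*Step 4: the closing rounds.* At time $s=W\gamma^{-k}$, (C.5) places candidate 1 among the $3\gamma^k$ lowest estimates.

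If $k<k_0$, then $W/(Q^2s)<1$ by (A.3), so no candidate is misleading. All estimates are then at least $\nu_1-w(s)$, and candidate 1 passes the margin test. Every survivor has estimate at most $\nu_1+3w(s)$, so it is open.

It remains to check the charges. The first closing round is charged at most $3\gamma W$. At most two rounds follow an index $k\ge k_0$, since $u=0$ implies $r-1\le k_0+1$. Each of these is charged at most $3\gamma W$. Every other round follows a time $s$ with $k<k_0$ and is charged at most $\gamma sN(s)$. By (C.3), these last charges total at most $5\gamma W$. The limit $14\gamma W$ is never exceeded, so the round with $k=0$ is run.

In that round $s=W\ge\tau_i$, so $\Delta_i\ge14w(W)$ for all $i\ge2$. No candidate is misleading. Hence $y_i(W)\ge\nu_1+7w(W)>y_1(W)$, and candidate 1 is returned. ∎

### C.2 Proof of Theorem 2

From here on, $W$ is the parameter in Theorems 2 and 3, and the notation of Appendix A is no longer in force. Let $\phi$ be the standard normal density. Put

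$$\zeta=\sqrt L>2,\qquad \varepsilon=\phi(\zeta)=\sqrt{\delta/(2\pi)}>\delta.$$

**Lemma 3.** *For any numbers $\mu_{i,t}\in[-\zeta,\zeta-1]$, there is a joint law with $X_{i,t}\sim\mathcal N(0,f(t)^2)$ and $X_{i,t}\to0$ almost surely, with the following property. Conditionally on an event of probability $\varepsilon$,*

$$X_{i,t}=f(t)(U+\mu_{i,t})\quad\text{for all }i,t,$$

*where $U$ is a single uniform variable on $[0,1]$.*

*Proof.* With probability $\varepsilon$, use the displayed formula. Otherwise give $X_{i,t}/f(t)$ the density

$$\frac{\phi-\varepsilon\mathbf 1_{[\mu_{i,t},\,\mu_{i,t}+1]}}{1-\varepsilon}.$$

This is nonnegative because the interval lies in $[-\zeta,\zeta]$. The mixture has the required marginals.

In the second case, generate all variables by applying their quantile functions to one uniform variable. Their distribution functions agree outside $[-\zeta,\zeta]$. Thus $\sup_{i,t}|X_{i,t}|/f(t)$ is almost surely finite, and $X_{i,t}\to0$. ∎

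Consider a round $j$ with $k_j<k_{j-1}$, and suppose $k_jt_j\le W/2$. Give the best candidate loss $0$. Give $k_j$ rivals loss $\zeta f(t_j)$, and give all remaining candidates loss $\zeta f(W/(2n))$. Then $H(\zeta)\le W$.

Apply Lemma 3 with shift $1$ for the best candidate and shift $-\zeta$ for all others. With probability at least $\varepsilon$, every rival has a lower estimate than the best candidate at every epoch up to $t_j$. If the best candidate survived round $j$, so would all $k_j$ rivals, which is impossible. The error thus exceeds $\delta$.

Hence $t_j>W/(2k_j)$ whenever $k_j<k_{j-1}$. By the arithmetic–geometric mean inequality and $n^{1/r}\ge2$, the number of epochs is

$$\sum_{j=1}^r(k_{j-1}-k_j)t_j\ge\frac W2\sum_{j=1}^r\Big(\frac{k_{j-1}}{k_j}-1\Big)\ge\frac W2\,r\,(n^{1/r}-1)\ge\frac14rn^{1/r}W.\qquad∎$$

### C.3 Proof of Theorem 3

The proof reduces to a noiseless game. A random nested family of candidates then delays the method during its early rounds. An adaptive construction, small enough to be guessed, defeats it during the remaining rounds.

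*Step 1: a noiseless game.* An *assignment* gives each candidate a time $\tau_i\in(0,\infty]$. Training $i$ for more than $\tau_i$ epochs reveals $\tau_i$. Shorter training shows only that $\tau_i$ has not been passed. An assignment is *admissible* if exactly one time is infinite and the others sum to at most $W$. A strategy must return the candidate with infinite time.

Given an admissible assignment, set $\nu_i=\zeta f(\tau_i)$, with $f(\infty)=0$. Then $H(\zeta)\le W$. Apply Lemma 3 with

$$\mu_{i,t}=-\frac{\nu_i}{f(t)}\mathbf 1\{t\le\tau_i\}\in[-\zeta,0].$$

On the event of probability $\varepsilon$,

$$\ell_{i,t}=f(t)U+\nu_i\mathbf 1\{t>\tau_i\}.$$

With $U$ and the coins fixed, the method is a deterministic strategy for the game. By averaging, it suffices to find a distribution on admissible assignments under which every deterministic $r$-round strategy with budget $B$ errs with probability greater than

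$$\delta/\varepsilon=\sqrt{2\pi\delta}. \tag{C.6}$$

This number is less than $0.08$.

*Step 2: two easy cases.* Suppose $B\le n/4$. Run the strategy with all times equal to $W/n$. At least $3n/4-1\ge n/4$ candidates are neither trained nor returned. Making a uniformly random time infinite therefore gives error at least $1/4$.

Suppose $B\le W/2$. Give two candidates the times $W/2$ and $\infty$ in random order, and give the rest time $W/(2n)$. The error is at least $1/2$.

We may now assume that $B\le2^{-24}\Gamma W$ and $\Gamma\ge1024$.

*Step 3: parameters.* Put $D=\lfloor\Gamma/512\rfloor\ge2$. Then $B\le2^{-14}DW$. Let $r_2$ be the largest integer in $[0,r]$ with

$$D^{r_2}\le\max\{1,L/1024\}.$$

Put $r_1=r-r_2$ and $m=32D^{r_2}$. Let $s=r_1+\lfloor r_1/\lambda\rfloor$ if $r_1\ge1$, and $s=1$ otherwise. Finally put $\rho=(n/m)^{1/s}$.

If $r_1=0$, then $n\ge\Gamma^r\ge(512D)^r$ gives $\rho\ge16$. If $r_1\ge1$, we claim that

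$$\rho\ge D\kappa\qquad\text{and}\qquad s+1-r_1\ge\frac{s}{2\kappa}. \tag{C.7}$$

The second inequality follows from $s+1-r_1\ge\max\{1,r_1/\lambda\}\ge r_1/\kappa$ and $s\le2r_1$.

For the first, maximality of $r_2$ gives $1024D^{r_2+1}>L\ge2^{\lambda\theta r}$. Both $1024$ and $D$ are at most $\Gamma\le2^\lambda$. Hence $r_1\le(1-\theta)r+2$. Using $\kappa^2\le4^r$, we get

$$n=\Gamma^r\kappa^{(1-\theta)r}\ge(128D)^r\kappa^{r_1},\qquad\text{so}\qquad \frac nm\ge(4D\kappa)^{r_1}.$$

Now $r_1/s\ge1-1/\lambda$ and $4D\kappa\le2^\lambda\lambda\le4^\lambda$. Thus $\rho\ge(4D\kappa)^{1-1/\lambda}\ge D\kappa$. In all cases $\rho\ge2$.

*Step 4: the first $r_1$ rounds.* Give the candidates independent depths $d_i\in\{0,\dots,s\}$ with $\Pr\{d_i\ge l\}=\rho^{-l}$. Define thresholds

$$a_l=\frac{W\rho^l}{80sn}\qquad(0\le l\le s).$$

The *reference assignment* is $\tau_i=a_{d_i}$. Let $A=\{i:d_i=s\}$. Its size is binomial with mean $m\ge32$, and $\mathbb E\sum_i\tau_i\le W/40$. Markov's and Chebyshev's inequalities give

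$$\Pr\Big\{\sum_i\tau_i>W/4\Big\}\le\frac1{10},\qquad \Pr\big\{\big||A|-m\big|>m/2\big\}\le\frac18. \tag{C.8}$$

Run a fixed deterministic strategy on the reference assignment. For $1\le l\le s$, let $J_{i,l}$ be the event that one round takes the training time of $i$ from at most $a_{l-1}$ to more than $a_l$. Call this a *skip*.

If $d_i\ge l-1$, candidate $i$ is unrevealed before the round in which it first passes $a_{l-1}$. So, with the other depths fixed, whether $J_{i,l}$ occurs is the same for every value $d_i\ge l-1$. By independence,

$$\Pr\{J_{i,l},\ d_i=s\}\le\rho^{l-1-s}\Pr\{J_{i,l}\}=\frac{80sm}{\rho W}\,a_l\Pr\{J_{i,l}\}.$$

Since $\rho\ge2$, the sum $\sum_la_l\mathbf 1_{J_{i,l}}$ is at most twice the final training time of $i$. The expected number of skips by members of $A$ is therefore at most $160smB/(\rho W)$.

Suppose $r_1\ge1$. A candidate beyond $a_s$ after $r_1$ rounds has passed $s+1$ thresholds, so it has made at least $s+1-r_1$ skips. By (C.7), the expected number of such members of $A$ is at most

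$$\frac{320\,\kappa mB}{\rho W}\le\frac{320\,mB}{DW}\le\frac m{40}.$$

If $r_1=0$, there are none. In either case, their number exceeds $m/4$ with probability at most $1/10$.

Combining this with (C.8), the following all hold with probability at least $2/3$:

1. $\sum_i\tau_i\le W/4$.
2. $m/2\le|A|\le3m/2$.
3. At least $m/4$ members of $A$ are still unrevealed after $r_1$ rounds.

Call the depths *favourable* in this case. Conditions 1 and 2 do not depend on the strategy. When either fails, the distributions below use an arbitrary fixed admissible assignment.

*Step 5: the case $r_2=0$.* Make the time of a uniformly random member of $A$ infinite. Here $m=32$. For favourable depths, $|A|\le48$, and at least 7 members of $A$ are neither revealed nor returned in the reference run. Choosing any of them leaves the run unchanged. The error is at least $\frac23\cdot\frac7{48}>0.09$, which exceeds (C.6).

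*Step 6: the case $r_2\ge1$.* Here $L\ge2048$ and $m\le L/32$. Put $b=W/(4m)$.

Let $\mathcal F$ be the following family of modifications of the reference assignment. One member of $A$ gets time $\infty$. Every other $i\in A$ gets time $a_s+x_ib$, where the $x_i$ are nonnegative integers with sum at most $2m$. Under conditions 1 and 2, all these assignments are admissible, and

$$|\mathcal F|\le|A|\binom{2m+|A|}{|A|}\le2^{5m}.$$

Draw the assignment uniformly from $\mathcal F$. This distribution does not depend on the strategy.

We show that, for favourable depths, the strategy errs on some member of $\mathcal F$. Follow the reference run for $r_1$ rounds. Choose a set $V_0$ of $2D^{r_2}$ unrevealed members of $A$, and set $x_i=0$ on $A\setminus V_0$.

For $k=1,\dots,r_2$, look at the additional epochs requested in round $r_1+k$. Let $V_k$ consist of the $|V_{k-1}|/D$ members of $V_{k-1}$ with the smallest requests, and keep them unrevealed. For each $i\in V_{k-1}\setminus V_k$, fix the least $x_i$ such that $a_s+x_ib$ is at least its training time *before* this round. From this round on, answer for $i$ according to that time.

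At the end, $V_{r_2}$ has two members. Give time $\infty$ to one that the strategy does not return. Give the other the least $x_i$ that covers its final training time. All answers are consistent with the resulting assignment, and the strategy errs on it.

Members of $V_0$ start with training time at most $a_s$. In round $r_1+k$, the members of $V_k$ together receive at most a $1/D$ fraction of that round's epochs. Hence

$$\sum_ix_i\le\frac{B}{Db}+|V_0|\le2m,$$

so the assignment belongs to $\mathcal F$.

The error probability of the strategy is therefore at least

$$\tfrac23\,2^{-5m}\ge\tfrac23\,e^{-L/9}>\sqrt{2\pi}\,e^{-L/2}.$$

This exceeds (C.6) and completes the proof. ∎
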